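\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\C}{{\mathbb C}}
\newcommand{\stril}{\mathop{\mathsf{stril}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{trace}}\nolimits}
\newcommand{\Qn}{Q_{\mathsf{new}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\title{A short proof of local quadratic convergence for the refinement of Schur decompositions with distinct eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate Schur decomposition of a matrix $A$ can be improved by a Newton-like iteration due to Bujanovi\'c, Kressner, and Schr\"oder. They proved that it converges locally quadratically if $A$ has distinct eigenvalues and the orthogonalization step is sufficiently accurate. Their proof relies on the perturbation theory of Schur decompositions. We prove the same theorem by a short, elementary argument. The adjoint of the linear operator inverted in each step is a commutator acting on nilpotent matrices, and no nonzero nilpotent matrix commutes with a matrix that has distinct eigenvalues. Under the same assumption on $A$, this observation also gives an explicit neighborhood in which the correction equation is uniquely solvable.
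\end{abstract}

\section{Introduction}

Every matrix $A\in\C^{n\times n}$ has a \emph{Schur decomposition}: there is a unitary matrix $Q$ for which
\[
 T=Q^HAQ
\]
is upper triangular. When $Q$ comes from a low-precision computation, both unitarity and triangularity hold only approximately. Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS} proposed an iteration that repairs the two defects by solving a triangular matrix equation and then orthogonalizing. Their main theorem~\cite[Theorem 5]{BKS} establishes local quadratic convergence for matrices with distinct eigenvalues, under an accuracy condition on the orthogonalization.

The difficulty in this theorem lies in the following question. The matrix equation is built from the upper triangular part $T$ of $Q^HAQ$, which varies with $Q$ and is in general not similar to $A$. Why is its solution operator bounded uniformly in $Q$?

The answer in~\cite{BKS} has five steps. Solvability for distinct diagonal entries is shown by ordered substitution (Theorem 1 there). The smallest singular value $\phi(T)$ of the equation is shown to be Lipschitz continuous (Lemma 3). The Schur forms of $A$ are classified by eigenvalue ordering, to see that the minimum $\psi(A)$ of $\phi$ over them is positive. The behavior of $\psi$ under perturbations of $A$ is then controlled (Lemma 4) by importing the perturbation theory of Konstantinov, Petkov, and Christov~\cite{KPC} and Sun~\cite{Sun}. Finally, a polar decomposition exhibits $T$ as a Schur form of a matrix near $A$.

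The purpose of this note is to replace all five steps by a trace identity and one passage to a limit. If the uniform bound failed, the adjoint equation would produce a nonzero nilpotent matrix commuting with $A$, which is impossible for distinct eigenvalues. This argument needs no substitution scheme, no ordering of eigenvalues, and no perturbation theorem. The remaining step, a second-order expansion, is the one from~\cite{BKS} and is included in full.

We know of no proof of the theorem other than the original one. Closest to our argument is the work of Colombo and Vlassis~\cite{CV} on joint triangularization of real matrices. The invariance of strictly triangular matrices that underlies Lemma~\ref{lem:adjoint} is noted in~\cite[Sec.~7.2]{CV}. That paper also bounds the corresponding operator at exact triangularizers in terms of eigenvalue gaps and eigenvector conditioning. Our other two ingredients, compactness and the description of the matrices commuting with $A$, are textbook material. The contribution here is to combine these facts so that the perturbation theory becomes unnecessary. Second-order analyses of different iterations are available for symmetric~\cite{OA} and non-Hermitian~\cite{Terao} eigendecompositions and for nonsymmetric Jacobi methods~\cite{BMP,Mehl}.

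\section{The algorithm and its analysis}

We assume $n\ge2$, since for $n=1$ there is nothing to triangularize. Let $\mathcal S$ be the space of strictly lower triangular $n\times n$ matrices. We write $\stril(X)$ for the strictly lower triangular part of $X$. This is the orthogonal projection of $X$ onto $\mathcal S$ in the inner product $\langle X,Y\rangle=\tr(Y^HX)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

\begin{algorithm}[{One iteration of~\cite[Algorithm 1]{BKS}}]\label{alg}
The input consists of $A,Q\in\C^{n\times n}$.
\begin{enumerate}
\item Split $Q^HAQ=T+E$, where $T$ is upper triangular and $E\in\mathcal S$.
\item Find $L\in\mathcal S$ with
\begin{equation}\label{eq:lin}
 \stril(TL-LT)=-E.
\end{equation}
\item Put $W=L-L^H$ and orthogonalize $Q(I+W)$, possibly inexactly, to obtain $\Qn$.
\end{enumerate}
\end{algorithm}

\subsection{The triangular matrix equation}

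For upper triangular $T$, define $\mathcal L_T:\mathcal S\to\mathcal S$ by $\mathcal L_T(L)=\stril(TL-LT)$. As in~\cite{BKS}, its smallest singular value is denoted by
\[
 \phi(T)=\min\{\|\mathcal L_T(L)\|_F: L\in\mathcal S,\ \|L\|_F=1\}.
\]
If $\phi(T)>0$, then $\mathcal L_T$ is injective and hence bijective. In this case~\eqref{eq:lin} has exactly one solution, and
\begin{equation}\label{eq:Lbound}
 \|L\|_F\le\|E\|_F/\phi(T).
\end{equation}
Passing to the adjoint removes the projection $\stril$ from the definition of $\phi$.

\begin{lemma}\label{lem:adjoint}
Every upper triangular $T\in\C^{n\times n}$ satisfies
\[
 \phi(T)=\min\{\|TN-NT\|_F: N\text{ strictly upper triangular},\ \|N\|_F=1\}.
\]
\end{lemma}
\begin{proof}
The elements of $\mathcal S$ are the matrices $N^H$ with $N$ strictly upper triangular. For such $N$ and $L\in\mathcal S$,
\[
 \langle\mathcal L_T(L),N^H\rangle=\tr\big(N(TL-LT)\big)=\tr\big((NT-TN)L\big)=\langle L,(NT-TN)^H\rangle.
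\]
Since $NT-TN$ is strictly upper triangular, $(NT-TN)^H$ belongs to $\mathcal S$. Thus the adjoint of $\mathcal L_T$ is $N^H\mapsto(NT-TN)^H$. The claim follows because $\mathcal L_T$ and its adjoint have the same singular values.
\end{proof}

\subsection{Orthogonalization}

The convergence theorem makes the following hypothesis on Step 3, taken from~\cite[(16)--(17)]{BKS}. Fix any constants $c_Q,c_W$. Whenever $W$ is skew-Hermitian,
\begin{equation}\label{eq:in}
 \|Q^HQ-I\|_F\le c_Q\varepsilon^2,\qquad \|W\|_F\le c_W\varepsilon,
\end{equation}
and $\varepsilon$ is sufficiently small, the output is required to satisfy
\begin{equation}\label{eq:out}
 \|\Qn^H\Qn-I\|_F=O(\varepsilon^4),\qquad \|\Qn-Q(I+W)\|_F=O(\varepsilon^2),
\end{equation}
uniformly in $Q$ and $W$. The implementation in~\cite{BKS} uses one Newton--Schulz step, but the choice of procedure plays no role below.

\subsection{Local convergence analysis}

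The admissible inputs are the matrices $Q$ with
\begin{equation}\label{eq:hyp}
 \|\stril(Q^HAQ)\|_F\le\varepsilon,\qquad \|Q^HQ-I\|_F\le\varepsilon^2.
\end{equation}
The next lemma answers the question from the introduction.

\begin{lemma}\label{lem:uniform}
Let $A\in\C^{n\times n}$ have $n$ distinct eigenvalues. There are $c,\varepsilon_0>0$, depending only on $A$, with the following property. If $Q$ satisfies~\eqref{eq:hyp} with $0<\varepsilon\le\varepsilon_0$, then the upper triangular part $T$ of $Q^HAQ$ satisfies $\phi(T)\ge c$.
\end{lemma}
\begin{proof}
Suppose not. Then there are matrices $Q_k$ satisfying~\eqref{eq:hyp} with $\varepsilon=\varepsilon_k\to0$ such that $\phi(T_k)\to0$, where $T_k$ is the upper triangular part of $Q_k^HAQ_k$. Lemma~\ref{lem:adjoint} provides strictly upper triangular matrices $N_k$ with
\[
 \|N_k\|_F=1,\qquad \|T_kN_k-N_kT_k\|_F=\phi(T_k).
\]
Since $Q_k^HQ_k\to I$, the sequence $(Q_k,N_k)$ is bounded. After passing to a subsequence, it converges to a pair $(U,N)$, where $U$ is unitary and $N$ is strictly upper triangular with $\|N\|_F=1$. By~\eqref{eq:hyp}, $T_k\to S:=U^HAU$. Hence $SN=NS$.

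The matrix $S$ is similar to $A$, so its eigenspaces are one-dimensional and span $\C^n$. As $N$ commutes with $S$, it maps each eigenspace into itself and therefore acts on it as a scalar. All these scalars vanish because $N$ is nilpotent. Thus $N=0$, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem 5]{BKS}}]\label{thm:main}
Let $A\in\C^{n\times n}$ have $n$ distinct eigenvalues, and let the orthogonalization procedure satisfy~\eqref{eq:out} for inputs~\eqref{eq:in}. For all sufficiently small $\varepsilon>0$ and every $Q\in\C^{n\times n}$ satisfying~\eqref{eq:hyp}, equation~\eqref{eq:lin} is uniquely solvable and Algorithm~\ref{alg} returns a matrix with
\begin{equation}\label{eq:claim}
 \|\stril(\Qn^HA\Qn)\|_F=O(\varepsilon^2),\qquad \|\Qn^H\Qn-I\|_F=O(\varepsilon^4).
\end{equation}
The threshold for $\varepsilon$ and the implied constants depend only on $A$ and the procedure.
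\end{theorem}
\begin{proof}
By Lemma~\ref{lem:uniform} and~\eqref{eq:Lbound}, $L$ exists, is unique, and satisfies $\|L\|_F\le\varepsilon/c$. So~\eqref{eq:in} holds with $c_Q=1$ and $c_W=\sqrt2/c$, and~\eqref{eq:out} gives the second estimate in~\eqref{eq:claim}.

For the first estimate, put $\hat Q=Q(I+W)$. Using $W^H=-W$, we expand
\begin{align*}
 \hat Q^HA\hat Q&=(I-W)(T+E)(I+W)\\
 &=[T+L^HT-TL^H]+[E+TL-LT]+EW-WE-W(T+E)W.
\end{align*}
The first bracket is upper triangular because $T$ and $L^H$ are. The second is upper triangular by~\eqref{eq:lin}. Since $\|T+E\|_2\le\|Q\|_2^2\|A\|_2\le(1+\varepsilon^2)\|A\|_2$, we obtain
\begin{equation}\label{eq:res}
 \|\stril(\hat Q^HA\hat Q)\|_F\le\big(2c_W+(1+\varepsilon^2)\|A\|_2c_W^2\big)\varepsilon^2.
\end{equation}
Finally, $\hat Q$ is uniformly bounded and $\Qn=\hat Q+O(\varepsilon^2)$ by~\eqref{eq:out}. Therefore $\Qn^HA\Qn=\hat Q^HA\hat Q+O(\varepsilon^2)$, and~\eqref{eq:res} gives the first estimate in~\eqref{eq:claim}.
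\end{proof}

The theorem can be applied repeatedly. If $C\ge1$ bounds both constants in~\eqref{eq:claim}, then $\Qn$ satisfies~\eqref{eq:hyp} with $C\varepsilon^2$ in place of $\varepsilon$. If also $C\varepsilon\le1/2$, the $k$th iterate satisfies~\eqref{eq:hyp} with $\varepsilon_k=(C\varepsilon)^{2^k}/C$ and differs from its successor by $O(\varepsilon_k)$. The iterates thus converge, with error $O(\varepsilon_k)$, to a unitary matrix that triangularizes $A$.

\begin{remark}\label{rem:psi}
The limit argument loses nothing in the constants. The proof in~\cite{BKS} obtains $c=\psi(A)/2$ for an unspecified $\varepsilon_0$, where $\psi(A)$ is the infimum of $\phi$ over all Schur forms of $A$. Lemma~\ref{lem:uniform} implies $\psi(A)>0$, and its proof works for every $c$ with $0<c<\psi(A)$. Indeed, suppose that $\phi(T_k)<c$ along a sequence with $\varepsilon_k\to0$. The limit $S$ is upper triangular, hence a Schur form of $A$, and Lemma~\ref{lem:adjoint} gives the contradiction $\psi(A)\le\phi(S)\le\|SN-NS\|_F\le c$.
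\end{remark}

\subsection{An explicit neighborhood}

This section is not needed for Theorem~\ref{thm:main}. It shows that the same idea also supplies a value for $\varepsilon_0$ in Lemma~\ref{lem:uniform}. Define
\[
 \nu(A)=\min\{\|AM-MA\|_F: M\in\C^{n\times n},\ M^n=0,\ \|M\|_F=1\}.
\]
The minimum is over a compact set. If $A$ has distinct eigenvalues, the last paragraph of the proof of Lemma~\ref{lem:uniform} therefore shows that $\nu(A)>0$.

\begin{lemma}\label{lem:explicit}
If $A\in\C^{n\times n}$ has $n$ distinct eigenvalues, then Lemma~\ref{lem:uniform} holds with
\[
 c=\frac{\nu(A)}2,\qquad \varepsilon_0=\min\Big\{\frac13,\ \frac1{3\|A\|_2},\ \frac{\nu(A)}{10}\Big\}.
\]
\end{lemma}
\begin{proof}
The eigenvalues of $Q^HQ$ lie in $[8/9,10/9]$. Hence $Q$ is invertible and $\kappa=\|Q\|_2\|Q^{-1}\|_2$ satisfies $\kappa^2\le5/4$. For $B=Q^{-1}AQ$ we have $T-B=(Q^HQ-I)B-E$, so
\[
 \|T-B\|_2\le\kappa\|A\|_2\varepsilon^2+\varepsilon\le\tfrac32\varepsilon.
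\]
Let $N$ be strictly upper triangular with $\|N\|_F=1$. Then $M=QNQ^{-1}$ is nilpotent, $\|M\|_F\ge1/\kappa$, and $AM-MA=Q(BN-NB)Q^{-1}$. This gives $\|BN-NB\|_F\ge\nu(A)/\kappa^2$, and consequently
\[
 \|TN-NT\|_F\ge\|BN-NB\|_F-2\|T-B\|_2\ge\tfrac45\nu(A)-3\varepsilon\ge\tfrac12\nu(A).
\]
Lemma~\ref{lem:adjoint} completes the proof.
\end{proof}

In this neighborhood, \eqref{eq:lin} is uniquely solvable and~\eqref{eq:res} holds with $c_W=2\sqrt2/\nu(A)$. The threshold in Theorem~\ref{thm:main} may be smaller, because it also depends on the orthogonalization procedure. Lemma~\ref{lem:adjoint} implies $\nu(A)\le\psi(A)$, so Remark~\ref{rem:psi} gives the better constant as $\varepsilon\to0$.

\begin{example}
The term $\nu(A)/10$ in Lemma~\ref{lem:explicit} cannot be increased to $\nu(A)/\sqrt2$. For $0<\eta\le1/3$, consider
\[
 A=\begin{bmatrix}0&1\\ \eta&0\end{bmatrix},\qquad
 M=\begin{bmatrix}a&b\\ d&-a\end{bmatrix}\quad\text{with }a^2+bd=0.
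\]
Here $\|A\|_2=1$, the eigenvalues of $A$ are $\pm\sqrt\eta$, and $M$ is the general nilpotent $2\times2$ matrix. We have $\|M\|_F=|b|+|d|$ and
\begin{align*}
 \|AM-MA\|_F^2&=2|d-\eta b|^2+4(1+\eta^2)|bd|\\
 &\ge2|d|^2+2\eta^2|b|^2+4(1-\eta+\eta^2)|bd|\ \ge\ 2\eta^2\|M\|_F^2,
\end{align*}
with equality when $a=d=0$. Thus $\nu(A)=\sqrt2\,\eta$. The matrix $Q=I$ satisfies~\eqref{eq:hyp} with $\varepsilon=\eta=\nu(A)/\sqrt2$. For this input $\mathcal L_T=0$ and $E\ne0$, so~\eqref{eq:lin} has no solution.
\end{example}

\section{Conclusions}

For matrices with distinct eigenvalues, the convergence theorem of~\cite{BKS} follows from the fact that no nonzero nilpotent matrix commutes with $A$. Applied to the adjoint of the correction equation, this fact gives solvability and a uniform bound at once. Like the original theorem, our analysis assumes exact arithmetic and does not cover multiple eigenvalues.

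\end{document}
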